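\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\hr}{\widehat\rho}
\newcommand{\hd}{\widehat\delta}
\newcommand{\td}{\widetilde\delta}
\newcommand{\vhd}{\widehat{\bm\delta}}
\newcommand{\vtd}{\widetilde{\bm\delta}}
\newcommand{\vha}{\widehat{\bm a}}
\newcommand{\va}{\bm a}
\newcommand{\vd}{\bm d}
\newcommand{\vf}{\bm f}
\newcommand{\vh}{\bm h}
\newcommand{\vv}{\bm v}
\newcommand{\vx}{\bm x}
\newcommand{\vz}{\bm z}
\newcommand{\veps}{\bm\varepsilon}
\newcommand{\mZ}{\bm Z}
\newcommand{\mV}{\bm V}

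\title{Elementary Limit Theory for the Adaptive Lasso\\ Activation Knot in Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Arnold and Reinschl\"ussel [arXiv:2404.06205, 2024] test for a unit root using the penalty level at which the lagged level enters the adaptive Lasso path of an ADF regression. We give an elementary proof of their main theorem, which states the limit distribution of this knot for local-to-unity roots and its order under stationarity. In each case we compare the penalised loss at the knot with the loss at one truncated least squares vector. The proof uses no oracle property, no convergence theory for minimisers and no convergence to stochastic integrals. It works under the original assumptions and covers all positive weight exponents.
\end{abstract}

\section{Introduction}

The adaptive Lasso of Zou (2006) is a common tool for selecting time series models. Kock (2016) establishes its oracle property in augmented Dickey--Fuller (ADF) regressions, where selecting the lagged level $y_{t-1}$ amounts to classifying the series as stationary. Reinschl\"ussel and Arnold (2024) modify the weight of this regressor to improve the classification. Reichold and Schneider (2025) study the estimator in cointegrating regressions with local-to-unity regressors.

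Arnold and Reinschl\"ussel (2024a) avoid tuning by using the penalty level at which $y_{t-1}$ first becomes active as a test statistic. Their Theorem~1 gives its local limit distribution and its divergence rate under fixed alternatives, and also underlies the bootstrap tests of Arnold and Reinschl\"ussel (2024b). Its proof combines the oracle tuning conditions, a consistency argument for a limit loss function, the local asymptotics of ADF regressions and a proposition from the companion paper.

We show that two finite-sample facts about the Lasso suffice: at the knot, the first-order condition for $y_{t-1}$ holds with equality, and no other coefficient vector has a smaller loss. We apply the second fact to the ordinary least squares (OLS) estimate with some entries set to zero. The only limit theorem we import is the invariance principle.

The tools have well-known origins. Comparison with a truncated vector is the ``basic inequality'' technique of Lasso theory; see B\"uhlmann and van de Geer (2011, Chapter~6) and, for the adaptive Lasso, van de Geer et al.\ (2011). The capped $\ell_1$ norm in our bound serves as a sparsity measure in, e.g., Zhang and Zhang (2014). Closest to our Lemma~\ref{lem:l1} is Lemma~1 of Amann and Schneider (2018), a deterministic comparison of the adaptive Lasso with OLS for weight exponent one. It yields a bound that grows with the dimension, whereas the leading term of ours does not. Our treatment of OLS follows the ideas of Berk (1974) and Chang and Park (2002).

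Section~\ref{sec:setup} sets up the model. Section~\ref{sec:knot} states the theorem and compares the two proofs, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{sec:proofs}.

We write $\norm{\cdot}$ and $\norm{\cdot}_1$ for the Euclidean and $\ell_1$ norms, and ``w.p.a.~1'' for ``with probability approaching one''. Finite coefficient vectors are extended by zeros when needed. $C$ is a generic constant.

\section{The adaptive Lasso in ADF regressions}
\label{sec:setup}

The data follow
\[
y_t=\varrho^\star y_{t-1}+u_t,\qquad t=1,\dots,T,\qquad y_0=O_p(1).
\]

\begin{assum}[Errors]\label{a:err}
$u_t=\phi(L)\varepsilon_t$, where $\phi(z)=1+\sum_{j\ge1}\phi_jz^j$ has no zero in $|z|\le1$ and $\sum_j j|\phi_j|<\infty$. The $\varepsilon_t$ are martingale differences with $\E\varepsilon_t^2=\sigma^2>0$, $\sup_t\E\varepsilon_t^4<\infty$ and $T^{-1}\sum_{t=1}^T\varepsilon_t^2\pto\sigma^2$.
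\end{assum}

\begin{assum}[Lag order]\label{a:lag}
$p\to\infty$ and $p^3/T\to0$.
\end{assum}

These are the conditions of Arnold and Reinschl\"ussel (2024a) with the weakest summability and moment exponents they allow. The normalisation $\phi(0)=1$ and a negligible initial value are implicit there.

Stack the observations $t=p+2,\dots,T$ into $\vx:=(y_{t-1})_t$ and $\vz_j:=(\Delta y_{t-j})_t$, and let $\mZ:=(\vz_1,\dots,\vz_p)$. Let $(\hr,\vhd)$ be the OLS coefficients in the ADF regression of $\vz_0$ on $(\vx,\mZ)$. The adaptive Lasso estimator $(\hr_\lambda,\vhd_\lambda)$ minimises
\begin{equation}\label{eq:loss}
\norm{\vz_0-\rho\vx-\mZ\vd}^2+2\lambda\Bigl(w_0|\rho|+\sum_{j=1}^pw_j|d_j|\Bigr),
\qquad w_0:=|\hr|^{-\gamma_1},\quad w_j:=|\hd_j|^{-\gamma_2},
\end{equation}
over $(\rho,\vd)$. A coefficient with infinite weight is fixed at zero and contributes no penalty.

The proofs will show that, w.p.a.~1, $(\vx,\mZ)$ has full column rank and $\hr\ne0$. On this event the solution path is unique, continuous and piecewise linear in $\lambda$ (Efron et al., 2004). It equals OLS at $\lambda=0$ and vanishes for large $\lambda$.

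We use two further classical results. The first is \emph{Wiener's lemma} (Brillinger, 1981, Section~3.8): if $\psi(z)=1+\sum_{j\ge1}\psi_jz^j$ has no zero in $|z|\le1$ and $\sum_jj|\psi_j|<\infty$, then
\begin{equation}\label{eq:wiener}
1/\psi(z)=1-\sum_{k\ge1}a_kz^k\quad\text{with}\quad\sum_{k\ge1}k|a_k|<\infty .
\end{equation}
The second is the \emph{invariance principle} (Phillips, 1987; see McLeish, 1974, and Phillips and Solo, 1992, for martingale difference innovations). Under Assumption~\ref{a:err} and $\varrho^\star=1+c/T$,
\begin{equation}\label{eq:fclt}
T^{-1/2}y_{\lfloor T\,\cdot\,\rfloor}\dto\sigma\phi(1)W_c,\qquad W_c(r):=\int_0^re^{c(r-s)}\,\mathrm dW(s),
\end{equation}
in the Skorokhod space on $[0,1]$, where $W$ is a standard Wiener process.

\section{The activation knot of the lagged level}
\label{sec:knot}

\subsection{Two finite-sample facts}

\begin{defn}[Activation knot]
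Let $\lambda_0:=\sup\{\lambda:\hr_\lambda\neq0\}$ and $\tau_{\gamma_1}:=T^{\gamma_1-1}\lambda_0$. We abbreviate $\mu:=\lambda_0/T$ and $\vtd:=\vhd_{\lambda_0}$.
\end{defn}

By piecewise linearity, $\lambda_0\in(0,\infty)$ is the earliest activation knot of $y_{t-1}$ in the sense of Arnold and Reinschl\"ussel (2024a, Definition~1). The solution at $\lambda_0$ is $(0,\vtd)$.

Wherever $\hr_\lambda\ne0$, differentiating \eqref{eq:loss} in $\rho$ gives $|\vx'(\vz_0-\hr_\lambda\vx-\mZ\vhd_\lambda)|=\lambda w_0$. Letting $\lambda\uparrow\lambda_0$ yields the first fact,
\begin{equation}\label{eq:foc}
\mu=|\hr|^{\gamma_1}|S(\vtd)|,\qquad S(\vd):=T^{-1}\vx'(\vz_0-\mZ\vd).
\end{equation}
OLS residuals are orthogonal to the regressors. This gives the second fact: $(0,\vtd)$ minimises
\begin{equation}\label{eq:Q}
Q(\rho,\vd):=T^{-1}\norm{(\hr-\rho)\vx+\mZ(\vhd-\vd)}^2+2\mu\Bigl(w_0|\rho|+\sum_{j=1}^pw_j|d_j|\Bigr).
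\end{equation}
Evaluating $Q$ at a hard-thresholded version of $\vhd$ leads to a deterministic bound.

\begin{lem}[Distance to OLS]\label{lem:l1}
Suppose that the eigenvalues of $\mZ'\mZ/T$ lie in $[1/K,K]$ for some $K\ge1$. Let $\theta:=\mu^{1/(1+\gamma_2)}$ and $R:=\sum_{j=1}^p\min(|\hd_j|,\theta)$. Then
\[
\norm{\vtd-\vhd}_1\le 9KR+4\norm{\hr\vx}\sqrt{Kp/T}.
\]
\end{lem}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

Near a unit root, the bound shows that $\vtd$ may be replaced by $\vhd$ in \eqref{eq:foc}. The knot then becomes an OLS statistic.

\subsection{Asymptotic behaviour}

Define
\[
N_T:=\frac{T^{-1}y_T^2-\sigma^2\phi(1)^2}{2\phi(1)},\qquad D_T:=T^{-2}\norm{\vx}^2 .
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:err} and~\ref{a:lag} hold, and let $\gamma_1,\gamma_2>0$.
\begin{enumerate}
\item If $\varrho^\star=1+c/T$ with $c\in(-\infty,0]$, then $\tau_{\gamma_1}=|N_T/D_T|^{\gamma_1}|N_T|+o_p(1)$ and
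\[
\tau_{\gamma_1}\dto\left|\phi(1)^{-1}\frac{W_c(1)^2-1}{2\int_0^1W_c(r)^2\,\mathrm dr}\right|^{\gamma_1}\left|\frac12\sigma^2\phi(1)\bigl(W_c(1)^2-1\bigr)\right| .
\]
\item If $|\varrho^\star|<1$ is fixed, then $\tau_{\gamma_1}=\Theta(T^{\gamma_1})$: there are constants $0<C_1<C_2<\infty$ such that $C_1\le T^{-\gamma_1}\tau_{\gamma_1}\le C_2$ w.p.a.~1.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

Restricting to $\gamma_1>1/2$ gives Theorem~1 of Arnold and Reinschl\"ussel (2024a).

\begin{rem}
Let $t_{\mathrm{ADF}}$ be the OLS $t$-ratio of $y_{t-1}$, computed with a variance estimate $\widehat\sigma^2$. In the setting of part~1, equation \eqref{eq:fwl} below gives $\widehat\sigma^2t_{\mathrm{ADF}}^2=N_T^2/D_T+o_p(1)$. Hence $\tau_1=\widehat\sigma^2t_{\mathrm{ADF}}^2+o_p(1)$, and the knot test with $\gamma_1=1$ is locally equivalent to a test based on the squared ADF $t$-ratio.
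\end{rem}

\begin{rem}
Part~2 needs its own comparison vector. Under stationarity, $y_{t-1}$ becomes collinear with the lagged differences as $p\to\infty$ (Paparoditis and Politis, 2018), so omitting it may cost almost no fit. We show that imitating $y_{t-1}$ with $m$ lags costs at least order $1/m$ in fit and, for large $m$, order $\mu m$ in penalty. Including it costs only order $\mu$. At the knot, both $m$ and $1/\mu$ must therefore be bounded.
\end{rem}

\subsection{Comparison with the original proof}

The original proof of part~1 has four stages. It derives consistency of the Lasso from a limit loss function and locates the knot by means of the oracle tuning range. It then splits the statistic into four components, using limits from Hansen (1995) and Aylar et al.\ (2019), and recombines them by an It\^o identity. Part~2 is referred to Proposition~2 of the companion paper.

Here, Lemma~\ref{lem:l1} and the few lines of step~(c) below are the entire Lasso argument for part~1. They do not distinguish relevant from irrelevant lags and need no prior information on the size of the knot. Lemma~\ref{lem:ols} and steps~(a) and~(b) concern OLS alone and replace the imported ADF theory. A telescoping sum produces $W_c(1)^2-1$ directly. Part~2 follows from one more evaluation of \eqref{eq:Q}.

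The $\ell_1$ bound also supplies a step that the original leaves open. The shrinkage error in $S(\vtd)$ is a sum of $p\to\infty$ terms, which is treated there term by term. Lemma~\ref{lem:l1} controls the whole sum.

\section{Conclusion and outlook}
\label{sec:conc}

The limit theory of the activation knot follows from a first-order condition, two evaluations of the loss and basic properties of OLS. Since Lemma~\ref{lem:l1} is deterministic, it applies unchanged to detrended, heteroskedastic or resampled data. Extending part~1 to such settings therefore requires only the corresponding OLS results.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:l1}}]
Let $J:=\{j:|\hd_j|>\theta\}$. Since $\mu w_j=\theta(\theta/|\hd_j|)^{\gamma_2}$, we have $\mu w_j\le\theta$ on $J$ and $\mu w_j\ge\theta$ off $J$. Let $\vd$ equal $\vhd$ on $J$ and zero off $J$, and put $\vh:=\vd-\vtd$ and $\vf:=\hr\vx+\mZ(\vhd-\vd)$. Then $Q(0,\vtd)\le Q(0,\vd)$ implies
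\[
T^{-1}\norm{\vf+\mZ\vh}^2+2\theta\norm{\vh}_1\le T^{-1}\norm{\vf}^2+4\theta\sum_{j\in J}|h_j| .
\]
Insert $\norm{\vf+\mZ\vh}^2\ge\frac12\norm{\mZ\vh}^2-\norm{\vf}^2$ and $4\theta|h_j|\le h_j^2/(4K)+16K\theta^2$ to obtain
\[
\frac{\norm{\vh}^2}{4K}+2\theta\norm{\vh}_1\le\frac{2\norm{\vf}^2}{T}+16K\theta^2|J|\le\frac{4\norm{\hr\vx}^2}{T}+16K\theta R .
\]
The last step uses $\norm{\vf}^2\le2\norm{\hr\vx}^2+2KT\norm{\vhd-\vd}^2$ and $\norm{\vhd-\vd}^2+\theta^2|J|\le\theta R$. Hence either $\norm{\vh}_1\le8KR$, or $\norm{\vh}_1\le\sqrt p\,\norm{\vh}\le4\norm{\hr\vx}\sqrt{Kp/T}$. Adding $\norm{\vhd-\vd}_1\le R$ gives the claim.
\end{proof}

The next lemma collects standard properties of long autoregressions. We include a proof so that they are available under exactly our assumptions. It will be applied to $\Delta y_t$ in part~1 and to $y_t$ in part~2.

\begin{lem}[Long autoregressions]\label{lem:ols}
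Let Assumptions~\ref{a:err} and~\ref{a:lag} hold, and let $\psi$ and $\va=(a_k)_{k\ge1}$ be as in \eqref{eq:wiener}. Let $v_t=\bar v_t+e_t$, where $\bar v_t:=\psi(L)\varepsilon_t$ has autocovariances $g_k$ and $\sum_{t=1}^Te_t^2=O_p(1)$. For $q\in\{p,p+1\}$, put $\vv_j:=(v_{t-j})_{t=p+2}^T$ and $\mV:=(\vv_1,\dots,\vv_q)$. Then
\begin{enumerate}
\item[(i)] $\max_{0\le j\le q}\sum_{i=0}^q|T^{-1}\vv_i'\vv_j-g_{i-j}|\pto0$;
\item[(ii)] for some constant $K\ge1$, the eigenvalues of $\mV'\mV/T$ lie in $[1/K,K]$ w.p.a.~1;
\item[(iii)] $\vha:=(\mV'\mV)^{-1}\mV'\vv_0$ satisfies $\norm{\vha-\va}_1=o_p(p^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
Sums over $t$ run from $p+2$ to $T$. Let $\veps:=(\varepsilon_t)_t$ and $s_T:=\norm{\veps}^2/(T\sigma^2)\pto1$.

(i) For $k\ne l$, $\sum_t\varepsilon_{t-k}\varepsilon_{t-l}$ is a sum of martingale differences and has $L^2$ norm at most $C\sqrt T$. The difference $\sum_t\varepsilon_{t-k}^2-\norm{\veps}^2$ has at most $2k$ terms and $L^2$ norm at most $Ck$. Multiplying out the filters, $\sum_t\bar v_{t-i}\bar v_{t-j}-Ts_Tg_{i-j}$ thus has $L^2$ norm at most $C\sqrt T+C\sum_k(i+k)|\psi_k|=O(\sqrt T)$, uniformly in $i,j\le q$.

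So when $e_t\equiv0$, the matrix $(T^{-1}\vv_i'\vv_j-s_Tg_{i-j})_{i,j}$ has Frobenius norm $O_p(p/\sqrt T)$. The same holds in general, because the $e_t$ perturb a data matrix of Frobenius norm $O_p(\sqrt{pT})$ by one of norm $O_p(\sqrt p)$. The largest absolute column sum is therefore $O_p(p^{3/2}/\sqrt T)=o_p(1)$. Since $\sum_k|g_k|<\infty$, we may replace $s_T$ by one.

(ii) By (i) and symmetry, $\mV'\mV/T-(g_{i-j})_{i,j}$ is $o_p(1)$ in spectral norm. The eigenvalues of the Toeplitz matrix $(g_{i-j})_{i,j}$ lie between the minimum and maximum of $\sigma^2|\psi|^2$ on the unit circle, which are positive and finite.

(iii) Let $\va_q:=(a_1,\dots,a_q)'$. Then $\vv_0=\mV\va_q+\veps+\bm b$ with
\[
b_t:=\sum_{k>q}a_k\bar v_{t-k}+e_t-\sum_{k\le q}a_ke_{t-k}.
\]
As $\sum_{k>q}|a_k|=o(1/p)$, we have $\norm{\bm b}=o_p(\sqrt T/p)+O_p(1)$. Also $\norm{\mV'\veps}=O_p(\sqrt{pT})$, by the martingale bound above for $\bar v_t$ and Cauchy--Schwarz for $e_t$. Hence, w.p.a.~1,
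\[
\norm{\vha-\va_q}\le KT^{-1}\norm{\mV'\veps}+\sqrt{K/T}\,\norm{\bm b}=O_p(\sqrt{p/T})+o_p(1/p)=o_p(1/p).
\]
Multiply by $\sqrt q$ and add $\sum_{k>q}|a_k|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}, part 1}]
Step~(a) evaluates $S$ near the true lag coefficients. Steps~(b) and~(c) apply this to OLS and to the Lasso.

By \eqref{eq:fclt} and the continuous mapping theorem,
\begin{equation}\label{eq:ND}
(N_T,D_T)\dto\Bigl(\tfrac12\sigma^2\phi(1)\bigl(W_c(1)^2-1\bigr),\ \sigma^2\phi(1)^2\int_0^1W_c(r)^2\,\mathrm dr\Bigr),
\end{equation}
and both limits are almost surely non-zero. Moreover $\max_ty_t^2=O_p(T)$, so Lemma~\ref{lem:ols} applies to $v_t=\Delta y_t=u_t+(c/T)y_{t-1}$, with $\psi=\phi$, $q=p$ and $\mV=\mZ$.

\medskip\noindent
(a) Writing $y_{t-1}=y_{t-j-1}+\sum_{i=1}^j\Delta y_{t-i}$ and telescoping gives, for $0\le j\le p$,
\[
\vx'\vz_j=\tfrac12\bigl(y_{T-j}^2-y_{p+1-j}^2-\norm{\vz_j}^2\bigr)+\sum_{i=1}^j\vz_i'\vz_j .
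\]
The limit in \eqref{eq:fclt} is continuous and starts at zero, and $p/T\to0$. Thus $y_{T-j}^2-y_{p+1-j}^2=y_T^2+o_p(T)$ uniformly in $j$. By Lemma~\ref{lem:ols}(i) and $g_0=\sigma^2\phi(1)^2-2\sum_{i>j}g_{i-j}$, again uniformly in $0\le j\le p$,
\[
T^{-1}\vx'\vz_j=\phi(1)N_T+\kappa_j+o_p(1),\qquad\kappa_j:=\sum_{i\ge1}g_{i-j}.
\]
The $\kappa_j$ are bounded, so $\max_j|\vx'\vz_j|=O_p(T)$. Summing the Yule--Walker equations $g_i=\sum_{j\ge1}a_jg_{i-j}$ over $i\ge1$ gives $\kappa_0=\sum_{j\ge1}a_j\kappa_j$. Together with $1-\sum_ja_j=1/\phi(1)$, this shows that for any random $\vd\in\mathbb R^p$,
\begin{equation}\label{eq:score}
\norm{\vd-\va}_1\pto0\quad\Longrightarrow\quad S(\vd)=N_T+o_p(1).
\end{equation}

\medskip\noindent
(b) By (a), $\norm{\mZ'\vx}=O_p(T\sqrt p)$. Partitioned regression, Lemma~\ref{lem:ols}(ii)--(iii) and \eqref{eq:score} give
\begin{equation}\label{eq:fwl}
T\hr=\frac{S(\vha)}{D_T-T^{-2}\vx'\mZ(\mZ'\mZ)^{-1}\mZ'\vx}=\frac{N_T+o_p(1)}{D_T+O_p(p/T)} .
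\end{equation}
By \eqref{eq:ND}, the design has full rank and $\hr\neq0$ w.p.a.~1, and both $T\hr$ and $\norm{\hr\vx}$ are $O_p(1)$. The vector $\vha-\vhd=\hr(\mZ'\mZ)^{-1}\mZ'\vx$ has $\ell_1$ norm $O_p(p/T)$, so $\norm{\vhd-\va}_1\pto0$.

\medskip\noindent
(c) Since $R\le\norm{\vhd}_1=O_p(1)$, Lemma~\ref{lem:l1} gives $\norm{\vtd}_1=O_p(1)$. Hence $S(\vtd)=O_p(1)$ by (a), and $\mu=O_p(T^{-\gamma_1})$ by \eqref{eq:foc}. Thus $\theta\pto0$, and dominated convergence yields
\[
R\le\norm{\vhd-\va}_1+\sum_{j\ge1}\min(|a_j|,\theta)\pto0 .
\]
Now Lemma~\ref{lem:l1} gives $\norm{\vtd-\va}_1\pto0$. By \eqref{eq:foc}, \eqref{eq:score} and \eqref{eq:fwl},
\[
\tau_{\gamma_1}=|T\hr|^{\gamma_1}|S(\vtd)|=|N_T/D_T|^{\gamma_1}|N_T|+o_p(1),
\]
and \eqref{eq:ND} gives the stated limit.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}, part 2}]
We bound $\mu=T^{-\gamma_1}\tau_{\gamma_1}$ from above in step~(a) and from below in step~(b).

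Lemma~\ref{lem:ols} applies to $v_t=y_t$, with $\psi(z)=\phi(z)/(1-\varrho^\star z)$, $e_t=(\varrho^\star)^t(y_0-\bar v_0)$ and $q=p+1$. Since $\vx=\vv_1$ and $\vz_j=\vv_j-\vv_{j+1}$, the ADF regression is a reparametrisation of the regression of $\vv_0$ on $\mV$. It has full rank w.p.a.~1, and
\[
\hr=\sum_k\widehat a_k-1,\qquad\hd_j=-\sum_{k>j}\widehat a_k .
\]
By Lemma~\ref{lem:ols}(iii), these are within $o_p(p^{-1/2})$ of $\rho^\star:=-1/\psi(1)\ne0$ and $\delta_j^\star:=-\sum_{k>j}a_k$, respectively.

\medskip\noindent
(a) Comparing \eqref{eq:loss} at $(0,\vtd)$ and at zero gives $\norm{\vz_0-\mZ\vtd}\le\norm{\vz_0}$. So \eqref{eq:foc} implies $\mu\le|\hr|^{\gamma_1}\norm{\vx}\norm{\vz_0}/T$. This bound converges in probability to a finite constant by Lemma~\ref{lem:ols}(i).

\medskip\noindent
(b) Put $\eta:=|\rho^\star|/5$. By \eqref{eq:wiener}, we can fix $n$ such that $\sum_{k>j}|a_k|\le\eta/(8K\sqrt j)$ for all $j>n$. Let $I:=\{1\le i\le n:\delta_i^\star=0\}$. By Lemma~\ref{lem:ols}(iii), w.p.a.~1, $|\hr|\ge4\eta$ and
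\begin{equation}\label{eq:tail}
\sum_{i\in I}|\hd_i|+\sum_{k>j}|\widehat a_k|\le\frac{\eta}{4K\sqrt j}\qquad\text{for all }n<j\le p+1 .
\end{equation}
We work on this event and that of Lemma~\ref{lem:ols}(ii). In particular, $|\hd_j|\le\eta$ for $j>n$.

Let $m$ be the first index above $n$ with $|\td_m|\le2\eta$. Then $m\le p+1$, because $\td_{p+1}=0$. Obtain $\vd$ from $\vhd$ by setting the entries with $j\in I$ or $j\ge m$ to zero. We compare $Q(0,\vtd)$ with $Q(\hr,\vd)$.

\emph{Fit.} Write $\hr\vx+\mZ(\vhd-\vtd)=\mV\bm\xi$. Then $|\xi_1+\dots+\xi_m|=|\hr+\hd_m-\td_m|\ge\eta$, so $\norm{\bm\xi}^2\ge\eta^2/m$. The quadratic term of $Q(0,\vtd)$ is therefore at least $\eta^2/(Km)$. On the other hand,
\[
\mZ(\vhd-\vd)=\sum_{i\in I}\hd_i(\vv_i-\vv_{i+1})+\sum_{k=m+1}^{p+1}\widehat a_k(\vv_k-\vv_m).
\]
By \eqref{eq:tail} and $\norm{\vv_k}\le\sqrt{KT}$, the quadratic term of $Q(\hr,\vd)$ is at most $\eta^2/(4Km)$.

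\emph{Penalty.} For $n<j<m$ we have $|\td_j|>2\eta$ and $|\hd_j|\le\eta$, so $w_j(|\td_j|-|d_j|)\ge\eta^{1-\gamma_2}$. The remaining coordinates of $(\hr,\vd)$ contribute $2\mu P_T$ to $Q(\hr,\vd)$, where
\[
P_T:=|\hr|^{1-\gamma_1}+\sum_{j\le n,\ j\notin I}|\hd_j|^{1-\gamma_2}.
\]
These finitely many estimates have non-zero limits, so $P_T\le P$ w.p.a.~1 for some constant~$P$.

Dividing $Q(0,\vtd)\le Q(\hr,\vd)$ by $2\mu$ now gives
\[
\frac{3\eta^2}{8Km\mu}+(m-n-1)\,\eta^{1-\gamma_2}\le P .
\]
Both terms on the left are non-negative. The second forces $m\le M:=n+1+P\eta^{\gamma_2-1}$, and the first then forces $\mu\ge3\eta^2/(8KMP)>0$.
\end{proof}

\section*{References}
\begingroup
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Amann, N., \& Schneider, U. (2018). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.
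\item Arnold, M. C., \& Reinschl\"ussel, T. (2024a). Adaptive unit root inference in autoregressions using the Lasso solution path. arXiv:2404.06205.
\item Arnold, M. C., \& Reinschl\"ussel, T. (2024b). Bootstrap adaptive Lasso solution path unit root tests. arXiv:2409.07859.
\item Aylar, E., Smeekes, S., \& Westerlund, J. (2019). Lag truncation and the local asymptotic distribution of the ADF test for a unit root. \emph{Statistical Papers}, 60, 2109--2118.
\item Berk, K. N. (1974). Consistent autoregressive spectral estimates. \emph{Annals of Statistics}, 2, 489--502.
\item Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.
\item B\"uhlmann, P., \& van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Chang, Y., \& Park, J. Y. (2002). On the asymptotics of ADF tests for unit roots. \emph{Econometric Reviews}, 21, 431--447.
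\item Efron, B., Hastie, T., Johnstone, I., \& Tibshirani, R. (2004). Least angle regression. \emph{Annals of Statistics}, 32, 407--499.
\item Hansen, B. E. (1995). Rethinking the univariate approach to unit root testing: Using covariates to increase power. \emph{Econometric Theory}, 11, 1148--1171.
\item Kock, A. B. (2016). Consistent and conservative model selection with the adaptive Lasso in stationary and nonstationary autoregressions. \emph{Econometric Theory}, 32, 243--259.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability}, 2, 620--628.
\item Paparoditis, E., \& Politis, D. N. (2018). The asymptotic size and power of the augmented Dickey--Fuller test for a unit root. \emph{Econometric Reviews}, 37, 955--973.
\item Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. \emph{Biometrika}, 74, 535--547.
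\item Phillips, P. C. B., \& Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics}, 20, 971--1001.
\item Reichold, K., \& Schneider, U. (2025). Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204.
\item Reinschl\"ussel, T., \& Arnold, M. C. (2024). Information-enriched selection of stationary and non-stationary autoregressions using the adaptive Lasso. arXiv:2402.16580.
\item van de Geer, S., B\"uhlmann, P., \& Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). \emph{Electronic Journal of Statistics}, 5, 688--749.
\item Zhang, C.-H., \& Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society B}, 76, 217--242.
\item Zou, H. (2006). The adaptive Lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101, 1418--1429.
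\end{list}
\endgroup

\end{document}
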